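\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\zlp}{\underline{z}_{FL}}

\title{Constant integrality gap and approximation algorithms for uncapacitated multi-item lot-sizing with supplier selection under metric prices and time-independent transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the facility location formulation of the uncapacitated multi-item inventory lot-sizing problem with supplier selection, in which prices and transaction costs do not depend on the period. We prove that, for metric prices, its integrality gap is at most 38, whatever the numbers of items, suppliers and periods and whatever the holding rates of the items. The proof gives a randomized 38-approximation algorithm with expected polynomial running time. To the best of our knowledge, this is the first constant factor for the problem, and also for offline metric facility location with deadlines or with arbitrary delay costs, to which the result applies. When the metric inequality holds only up to a factor $\rho\ge2$, we show that the worst-case gap is $\Theta(\log\rho)$. For metric prices, we also obtain a constant factor with item setup costs, and a factor $O(L)$ for $L$ echelons with metric transportation costs and nonnegative echelon holding costs. Finally, we show that the gap is unbounded if transaction costs may depend on the period, even for metric prices.
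\end{abstract}

\section{Introduction}

A company that buys many items from many suppliers has to decide both where to buy and when to buy. In the multi-item inventory lot-sizing problem with supplier selection (MIILSPSS), known demands over a finite horizon are met by placing orders with uncapacitated suppliers. A supplier charges a transaction cost in each period in which it receives an order, together with a unit price for each item, and each item has its own holding rate. The goal is a purchasing plan of least total cost.

\citet{BL05} introduced the MIILSPSS and proposed an enumerative method and a heuristic. \citet{CMS20} showed that it is NP-hard, since its single-period case is the uncapacitated facility location problem (UFL). They also proposed a facility location extended formulation in the style of \citet{KB77}. In their experiments, its linear relaxation is on average within 1\% of the best plan found, for every instance group in which it could be solved. This leads to the question considered here: how strong is the formulation in the worst case, and does it get weaker as the horizon grows?

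Each of the two decisions is well understood on its own. \citet{Hoc82} gives a logarithmic approximation for the UFL, which carries over to the MIILSPSS by treating supplier-period pairs as facilities. \citet{STA97} and \citet{CS03} obtain constant factors for the metric UFL. \citet{LRS06}, \citet{LRSS08} and \citet{Bie14} obtain constant factors for joint replenishment problems, which have a single supplier. \citet{BO20} give doubly logarithmic factors when the joint cost is submodular or is a routing cost. These results do not give a constant factor for the combined problem, whose facility location instance is not metric even when the prices are.

Several authors have combined location and timing. \citet{JR19} and \citet{BL19} give constant factors for an inventory problem in which each facility is paid for once for the whole horizon. \citet{AT19} introduce facility location with deadlines and with delay, in which every opening is paid for separately, as in the MIILSPSS. For deadlines, \citet{AT20} give a polynomial-time $O(\log n)$-competitive algorithm on $n$ points. \citet{LRL26} give an offline 3-approximation when each opening pays only for the longest wait among its requests. We are not aware of any earlier constant factor for general metrics when demands have individual holding rates, deadlines or delay functions.

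The work closest to ours in method concerns piercing axis-parallel rectangles. \citet{REK26} show by a counting argument that a small set of points can be chosen so that the unpierced rectangles have a small packing number, and they iterate this step. \citet{Zer26} bounds the fractional piercing number linearly in the packing number, and counts using two points per rectangle. \citet{GS26} turn these results into a constant-factor algorithm that alternates between sampling and solving a linear program. We borrow this scheme and this style of counting. Those results concern unweighted points in the plane, whereas we need arbitrary metric spaces and supplier-dependent costs. Our bound on the fractional optimum is instead inspired by the online interval coloring of \citet{KT81}. None of these results is assumed in our proofs.

\subsection{Main contributions and organization}

Firstly, we prove that the facility location formulation has integrality gap at most 38 for metric prices and time-independent transaction costs, and we give a randomized algorithm with that guarantee (Theorem~\ref{thm:main}). The factor on purchasing and holding costs can be made $1+\varepsilon$ at the expense of a factor $\ln(1/\varepsilon)+O(1)$ on transaction costs. Secondly, we extend the result to all positive price matrices, with a factor logarithmic in the violation of the metric inequality (Theorem~\ref{thm:rho}). This order is already attained with one period, so a long horizon increases the worst-case gap by only a constant factor. Thirdly, for metric costs, we treat item setups and several echelons. Lastly, we show that no constant bound on the gap holds for time-dependent transaction costs.

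Section~\ref{sec:def} defines the problem and states the main theorems. Section~\ref{sec:cover} develops a rounding algorithm for a covering problem, and Section~\ref{sec:round} applies it to the formulation. Section~\ref{sec:ext} presents the extensions, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Problem definition and facility location formulation}\label{sec:def}

Let $I$ be the set of items, $J$ the set of suppliers and $T=\{1,\dots,NT\}$ the set of periods. An \emph{order} is a pair $(j,t)\in J\times T$, and placing it costs $O_j$. Supplier $j$ sells item $i$ at unit price $P_{ij}$. All finite data are nonnegative and rational.

We allow more general holding costs than the MIILSPSS does. There is a finite set $D$ of demands. Demand $s$ has an item $i_s$, a size $d_s>0$ and a \emph{timing cost} $h_s:T\to[0,\infty]$, which is finite in some period. Timing costs are assumed throughout to be \emph{unimodal}: the set $\{t:h_s(t)\le v\}$ is an interval for every $v$. Serving $s$ from order $(j,t)$ costs
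\[
c^j_{st}=d_sP_{i_sj}+h_s(t).
\]
In the MIILSPSS, a demand due in period $k$ has $h_s(t)=d_sH_{i_s}(k-t)$ for $t\le k$ and $h_s(t)=\infty$ for $t>k$, where $H_i$ is the holding rate of item $i$. Backlogging, perishability and time windows also give unimodal timing costs.

Let $y^j_t$ indicate whether order $(j,t)$ is placed. Whenever $c^j_{st}$ is finite, let $x^j_{st}$ be the fraction of demand $s$ served from this order. Up to a scaling of the variables, the formulation of \citet{CMS20} is
\begin{align}
z_{FL}=\min\ &F(y)+V(x),\qquad F(y)=\sum_{j,t}O_jy^j_t,\quad V(x)=\sum_{s,j,t}c^j_{st}x^j_{st},\label{obj}\\
&\sum_{j,t}x^j_{st}=1,\qquad\text{for } s\in D,\label{dem}\\
&0\le x^j_{st}\le y^j_t,\qquad\text{for } s\in D,\ j\in J,\ t\in T,\label{link}\\
&y^j_t\in\{0,1\},\qquad\text{for } j\in J,\ t\in T.\label{int}
\end{align}
Constraints \eqref{dem} serve every demand, and constraints \eqref{link} allow only placed orders to be used. The linear relaxation replaces \eqref{int} by $y\ge0$, as the bounds $y\le1$ do not affect its value $\zlp$. The integrality gap is $z_{FL}/\zlp$.

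The prices are \emph{metric} if
\[
P_{ij}\le P_{ij'}+P_{i'j'}+P_{i'j},\qquad\text{for } i,i'\in I,\ j,j'\in J.
\]
This is the usual assumption for the UFL. It holds when a price is the base price of the supplier plus the distance to the place where the item is needed. It also holds for the benchmark instances of \citet{CMS20}, whose prices lie in $[20,50]$. More generally, the prices are \emph{$\rho$-metric} if $P_{ij}\le\rho\max\{P_{ij'},P_{i'j'},P_{i'j}\}$ for all $i,i',j,j'$. Metric prices are 3-metric, and every positive price matrix is $\rho$-metric for some $\rho$.

By a \emph{randomized algorithm} we mean one that runs in expected polynomial time and always returns a feasible plan.

\begin{theorem}\label{thm:main}
Suppose that the prices are metric, the transaction costs are time-independent and the timing costs are unimodal. For every integer $\gamma\ge34$, there is a randomized algorithm whose expected cost is at most
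\[
(\gamma+4)F(y)+(1+292e^{-\gamma})V(x)
\]
for every feasible solution $(x,y)$ of the linear relaxation. For $\gamma=34$, the expected cost is at most $38\zlp$, and hence $z_{FL}\le38\zlp$.
\end{theorem}

\begin{theorem}\label{thm:rho}
Suppose that the prices are $\rho$-metric for a rational $\rho\ge2$, the transaction costs are time-independent and the timing costs are unimodal. There is a randomized algorithm whose expected cost is at most $(39+18\ln\rho)\zlp$.
\end{theorem}

For comparison, \citet{JMS02} show that no deterministic polynomial-time algorithm for the metric UFL has a factor $\gamma_f$ on opening costs and a factor below $1+2e^{-\gamma_f}$ on connection costs, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Since $\ln146<5$, the factor $\gamma+4$ in Theorem~\ref{thm:main} is within an additive 9 of this single-period barrier.

In offline facility location with deadlines or delay, requests are released over time at points of a metric space. A facility can be opened for an instant at a cost depending only on its site. Each request pays its distance to the opening that serves it, plus its own nondecreasing and possibly infinite function of its waiting time. Moving each opening back to the last release among its requests does not increase the cost, so the release times can be taken as periods. Treating each request as an item with one unit demand gives the following.

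\begin{corollary}
Offline metric facility location with deadlines or arbitrary nondecreasing delay costs, and with time-independent opening costs, has a randomized 38-approximation algorithm.
\end{corollary}

\section{Covering balls and time windows}\label{sec:cover}

In this section, we fix a pseudometric $\delta$ on $I\cup J$ and study a covering problem. Subsection~\ref{sec:peel} bounds its fractional optimum using well-separated families. Subsection~\ref{sec:sample} shows that random orders leave only small families of this kind uncovered. Subsection~\ref{sec:algo} combines the two facts.

A \emph{request} is a triple $s=(i_s,r_s,W_s)$ consisting of an item, a radius $r_s\ge0$ and an interval $W_s\subseteq T$, called its \emph{window}. Its set of acceptable orders is
\[
B(s)=\{j\in J:\delta(i_s,j)\le r_s\}\times W_s .
\]
We write $\lambda s=(i_s,\lambda r_s,W_s)$, and $\lambda\cS=\{\lambda s:s\in\cS\}$ for a finite family $\cS$. A vector $y\ge0$ \emph{covers} $\cS$ if $y(B(s))\ge1$ for all $s\in\cS$, where $y(B)=\sum_{(j,t)\in B}y^j_t$. Let $\tau(\cS)$ be the least value of $F(y)$ over all covers, and let
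\[
f(s)=\min\{O_j:\delta(i_s,j)\le r_s\}.
\]
A set of requests is \emph{separated} if any two distinct members $s,u$ whose windows intersect satisfy
\[
\delta(i_s,i_u)>6\max\{r_s,r_u\}.
\]
In that case, the sets $B(3s)$ are pairwise disjoint.

Suppose that $y$ covers $\cS$. A \emph{half} of $s\in\cS$ is a request $g=(i_s,r_s,W)$ with $W\subseteq W_s$ and $y(B(g))\ge1/2$. For $\theta>0$, define $\nu_y(\cS,\theta)$ to be the largest size of a separated set of halves of requests $s\in\cS$ with $f(s)\ge\theta$. This quantity is nonincreasing in $\theta$.

\subsection{Bounding the fractional optimum}\label{sec:peel}

\begin{lemma}\label{lem:peel}
If $y$ covers $\cS$, then $\displaystyle\tau(36\cS)\le2\int_0^\infty\nu_y(\cS,\theta)\,d\theta$.
\end{lemma}

\begin{proof}
By linear programming duality, there are rationals $\alpha_s\ge0$ with $\sum_s\alpha_s=\tau(36\cS)$ and
\begin{equation}\label{dual}
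\sum_{s:\,(j,t)\in B(36s)}\alpha_s\le O_j,\qquad\text{for } j\in J,\ t\in T.
\end{equation}
Choose a positive integer $N$ such that every $N\alpha_s$ is an integer, and make $N\alpha_s$ copies of each request $s$. We will count the copies by removing them in stages.

Let $R_s$ be the smallest number $2^a$, $a\in\mathbb Z$, that is at least $r_s$, with $R_s=0$ if $r_s=0$. Two copies $s,u$ are \emph{near} if $\delta(i_s,i_u)\le6\max\{R_s,R_u\}$. We say that $s$ \emph{sees} $u$ if
\[
R_s\le R_u\quad\text{and}\quad\delta(i_s,i_u)\le18R_u-12R_s .
\]
These relations have three properties.
\begin{enumerate}[(a)]
\item If $s$ and $u$ are near and $R_s\le R_u$, then $s$ sees $u$. In particular, $s$ sees itself.
\item If $s$ and $u$ are near and $R_s<R_u$, then $s$ sees every copy $w$ that $u$ sees. Indeed, $R_u\ge2R_s$, so $\delta(i_s,i_w)\le6R_u+18R_w-12R_u\le18R_w-12R_s$.
\item For each period $t$, a copy $s$ sees at most $Nf(s)$ copies whose windows contain $t$. Indeed, let $j$ attain $f(s)$. If $s$ sees $u$, then $\delta(i_u,j)\le18R_u-12R_s+r_s\le36r_u$. The claim follows from \eqref{dual} for the order $(j,t)$.
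\end{enumerate}
Property (c) relies on $j$ having the same transaction cost in every period.

We maintain the following invariant at the start of stage $m=1,2,\dots$
\begin{quote}
Every remaining copy $s$ has a \emph{witness} $t_s\in W_s$ that lies in the windows of at least $m-1$ removed copies seen by $s$.
\end{quote}
For $m=1$, any witnesses will do. A remaining copy also sees itself, so the invariant and (c) imply
\begin{equation}\label{level}
f(s)\ge m/N\qquad\text{for every copy $s$ remaining at the start of stage $m$.}
\end{equation}

In stage $m$, consider the two intervals $\{t\in W_s:t\le t_s\}$ and $\{t\in W_s:t\ge t_s\}$ for each remaining copy $s$. At least one of them is the window of a half of $s$. Choose such an interval $W'_s$, and call $s$ a \emph{left} or a \emph{right} copy accordingly. Two copies of the same side \emph{conflict} if they are near and their intervals $W'$ intersect.

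Scan the left copies by nonincreasing $R_s$, breaking ties by nonincreasing $t_s$, and select each copy that conflicts with no copy selected before it. Do the same for the right copies, breaking ties by nondecreasing $t_s$. Then remove all selected copies. On each side, the halves of the selected copies are distinct and form a separated set. By \eqref{level}, the stage removes at most $2\nu_y(\cS,m/N)$ copies.

To restore the invariant, let $s$ be a left copy that was not selected; right copies are symmetric. It conflicts with a selected copy $u$ scanned before it. Thus $R_s\le R_u$, and $s$ sees $u$ by (a). The intervals $W'_s$ and $W'_u$ intersect, and their right endpoints are $t_s$ and $t_u$.
\begin{itemize}
\item If $t_s\le t_u$, then $t_s\in W'_u\subseteq W_u$. We keep the witness $t_s$, and $u$ is the additional removed copy.
\item If $t_u<t_s$, then $t_u\in W'_s\subseteq W_s$, and the tie-breaking rule forces $R_s<R_u$. We take $t_u$ as the new witness of $s$. By (b), $s$ sees the $m-1$ copies that the invariant provided for $u$, and it also sees $u$. All their windows contain $t_u$.
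\end{itemize}

Each stage removes at least one copy, so all copies are eventually removed. Therefore,
\[
N\tau(36\cS)\le2\sum_{m\ge1}\nu_y(\cS,m/N)\le2N\int_0^\infty\nu_y(\cS,\theta)\,d\theta.\qedhere
\]
\end{proof}

\subsection{The effect of random orders}\label{sec:sample}

A \emph{$\gamma$-sample} of $y$ is a random set of orders that contains each $(j,t)$ independently with probability $1-\exp(-\gamma y^j_t)$. Its expected transaction cost is at most $\gamma F(y)$.

\begin{lemma}\label{lem:sample}
Let $y$ cover $\cS$, let $Q$ be a $\gamma$-sample of $y$ with $\gamma>4$, and let $\cS'=\{s\in\cS:Q\cap B(3s)=\emptyset\}$. For every $\theta>0$,
\[
\E\,\nu_y(\cS',\theta)\le\gamma e^{2-\gamma/4}M_\theta,\qquad\text{where } M_\theta=\sum_{j:\,O_j\ge\theta}\ \sum_{t\in T}y^j_t .
\]
\end{lemma}

\begin{proof}
Identify period $t$ with the real interval $(t-1,t]$, so that sets of orders become subsets of $\Omega=J\times(0,NT]$. The distance between two points of $\Omega$ means the distance between their suppliers. Let $\Pi$ be a Poisson process with rate $\gamma y^j_t$ on $\{j\}\times(t-1,t]$. We may take $Q$ to be the set of orders containing a point of $\Pi$. Let $\mu$ be the measure with density $y^j_t$ on $\{j\}\times(t-1,t]$ if $O_j\ge\theta$, and with density zero otherwise. Then $\mu(\Omega)=M_\theta$, and $\Pi$ misses a measurable set $\Gamma$ with probability at most $e^{-\gamma\mu(\Gamma)}$.

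Let $\mathcal H$ be the set of all halves of requests $s\in\cS$ with $f(s)\ge\theta$. It does not depend on $\Pi$, and $\mu(B(g))\ge1/2$ for every $g\in\mathcal H$. Put $\eta=1/\gamma<1/4$. Cut each $B(g)$ at two times into an initial \emph{head} of measure $\eta$, a \emph{middle} of measure at least $1/2-2\eta$, and a final \emph{tail} of measure $\eta$.

Fix $n\ge1$ and consider tuples $\omega=(p_1,\dots,p_n,q_1,\dots,q_n)\in\Omega^{2n}$ whose $2n$ times are distinct. A separated set $\cF\subseteq\mathcal H$ of size $n$ \emph{generates} $\omega$ if each of its heads contains one of the points $p_a$ and each of its tails contains one of the points $q_b$. The heads and tails of $\cF$ are pairwise disjoint. Hence the tuples generated by $\cF$ have product measure $(n!)^2\eta^{2n}$.

A set $\cF$ that generates $\omega$ pairs each $q$-point with the $p$-point from the same member of $\cF$. We claim that this pairing depends only on $\omega$. Scan the $q$-points by increasing time, and suppose that the partners of those before $q$ have been determined. Let $q$ lie in the tail of $g$, with partner $p$. Let $p'$ be any other $p$-point that is earlier than $q$ and still unpaired, say in the head of $g'$. The partner of $p'$ is later than $q$, so the windows of $g$ and $g'$ both contain the time of $q$. With $r=\max\{r_g,r_{g'}\}$, separation gives
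\[
\delta(q,p')>6r-2r\ge2r_g\ge\delta(q,p).
\]
Thus $p$ is the unique point nearest to $q$ among the earlier unpaired $p$-points. This proves the claim.

For each pair $(p,q)$, take the product of a closed ball around the supplier of $p$ with the time interval from $p$ to $q$. Choose the smallest radius for which this set has measure at least $1/2-2\eta$. Let $\Gamma(\omega)$ be the union of these $n$ sets, which depends only on $\omega$. If the pair comes from $g$, then the set of radius $2r_g$ contains the middle of $B(g)$. The chosen radius is therefore at most $2r_g$, and the chosen set lies in $B(3g)$. These sets are disjoint, so every $\cF$ that generates $\omega$ satisfies
\[
\Gamma(\omega)\subseteq\bigcup_{g\in\cF}B(3g)\qquad\text{and}\qquad\mu(\Gamma(\omega))\ge n(1/2-2\eta).
\]

Let $X$ be the product measure of the set of tuples $\omega$ that are generated by some $\cF$ and satisfy $\Pi\cap\Gamma(\omega)=\emptyset$. By Fubini's theorem,
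\[
\E X\le M_\theta^{2n}e^{-\gamma n(1/2-2\eta)}.
\]
Write $\nu=\nu_y(\cS',\theta)$. If $\nu\ge n$, there is a separated $\cF\subseteq\mathcal H$ of size $n$ such that $\Pi$ misses $B(3g)$ for all $g\in\cF$. Every tuple that it generates is counted in $X$, so $X\ge(n!)^2\eta^{2n}$. Markov's inequality gives
\[
\Pr[\nu\ge n]\le\Big(\frac{\zeta^n}{n!}\Big)^2,\qquad\text{where }\zeta=\gamma e^{1-\gamma/4}M_\theta .
\]
Finally, by Jensen's inequality,
\[
e^{2\E\nu}\le\E\,e^{2\nu}\le\sum_{n\ge0}\Big(\frac{(e\zeta)^n}{n!}\Big)^2\le e^{2e\zeta},
\]
and thus $\E\nu\le e\zeta$.
\end{proof}

\subsection{The rounding algorithm}\label{sec:algo}

The algorithm receives a family $\cS$, a rational cover $y$ and an integer $\gamma\ge34$. It sets $\cS_0=\cS$ and $y^{(0)}=y$, and performs the following round for $k=0,1,\dots$ while $\cS_k\ne\emptyset$.
\begin{enumerate}
\item Draw a $\gamma$-sample $Q_k$ of $y^{(k)}$ and place its orders.
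\item Let $\cS_{k+1}=\{s\in\cS_k:Q_k\cap B(3\cdot36^ks)=\emptyset\}$.
\item Compute a minimum-cost cover $y^{(k+1)}$ of $36^{k+1}\cS_{k+1}$ by linear programming.
\end{enumerate}
Let $k(s)$ be the last index $k$ with $s\in\cS_k$. An order is then placed in $B(3\cdot36^{k(s)}s)$. Note that windows are never enlarged.

\begin{theorem}\label{thm:cover}
The algorithm runs in expected polynomial time, and its expected transaction cost is at most $(\gamma+3.9)F(y)$. Moreover, $\Pr[k(s)\ge k]\le e^{-\gamma k}$ for every $s\in\cS$ and $k\ge0$.
\end{theorem}

\begin{proof}
Condition on the rounds before round $k$. Apply Lemma~\ref{lem:sample} to $36^k\cS_k$ and Lemma~\ref{lem:peel} to $36^k\cS_{k+1}$, both with the cover $y^{(k)}$. Since $\int_0^\infty M_\theta\,d\theta=F(y^{(k)})$, we obtain
\[
\E F(y^{(k+1)})\le\varphi F(y^{(k)}),\qquad\text{where }\varphi=2\gamma e^{2-\gamma/4}.
\]
Both $\varphi$ and $\gamma\varphi$ decrease for $\gamma\ge34$, so $\varphi<0.103$ and $\gamma\varphi<3.48$. The expected cost of all rounds is therefore at most
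\[
\frac{\gamma}{1-\varphi}F(y)=\Big(\gamma+\frac{\gamma\varphi}{1-\varphi}\Big)F(y)\le(\gamma+3.9)F(y).
\]
If $s\in\cS_k$, then $y^{(k)}(B(36^ks))\ge1$, so $s$ survives round $k$ with conditional probability at most $e^{-\gamma}$. This proves the tail bound. It also shows that round $k$ is reached with probability at most $|\cS|e^{-\gamma k}$. That round takes expected time polynomial in $k$ and the input size, as the sampling can be done exactly by comparing random bits with successively finer approximations of the probabilities.
\end{proof}

\section{Rounding the facility location formulation}\label{sec:round}

In this section, we prove Theorems~\ref{thm:main} and~\ref{thm:rho}. Both follow from the next lemma, which uses complementary slackness as \citet{CS03} do for the UFL.

\begin{lemma}\label{lem:round}
Suppose that we are given a rational pseudometric $\delta$ on $I\cup J$ and numbers $A,G\ge1$ such that, for all $i\in I$, $j,j_0\in J$ and integers $k\ge0$,
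\begin{equation}\label{growth}
\delta(i,j)\le3\cdot36^k\,\delta(i,j_0)\quad\Longrightarrow\quad P_{ij}\le AG^kP_{ij_0}.
\end{equation}
Let $\gamma\ge34$ be an integer with $Ge^{-\gamma}\le1/2$, and let $Z$ be the minimum of $(\gamma+3.9)F(y)+V(x)$ over the linear relaxation. There is a randomized algorithm whose expected cost is at most
\[
\big(1+(A+1)(2G+1)e^{-\gamma}\big)Z .
\]
\end{lemma}

\begin{proof}
Let $(x,y)$ attain $Z$, and let $v_s$ be optimal dual values for constraints \eqref{dem}, so that $\sum_sv_s=Z$. The dual constraint of $x^j_{st}$ has the form $v_s-\pi^j_{st}\le c^j_{st}$ with $\pi^j_{st}\ge0$. By complementary slackness, $c^j_{st}\le v_s$ whenever $x^j_{st}>0$.

Turn demand $s$ into the request with item $i_s$ and with the smallest radius and window such that $B(s)$ contains every order with $x^j_{st}>0$. By \eqref{dem} and \eqref{link}, $y$ covers these requests. Run the algorithm of Subsection~\ref{sec:algo}, and serve each demand from its cheapest placed order.

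Fix a demand $s$. There is a supplier $j_0$ with $\delta(i_s,j_0)=r_s$ and $d_sP_{i_sj_0}\le v_s$. Also, $h_s\le v_s$ at both endpoints of $W_s$, and hence on all of $W_s$ by unimodality. By \eqref{growth}, the cost of serving $s$ is at most
\begin{equation}\label{fallback}
(AG^{k(s)}+1)v_s\le(A+1)G^{k(s)}v_s .
\end{equation}

A better bound usually holds. Generate $Q_0$ by giving each order $(j,t)$ a Poisson number of red points with mean $\gamma x^j_{st}$ and a Poisson number of blue points with mean $\gamma(y^j_t-x^j_{st})$, all independently. An order is placed if it receives a point. With probability $e^{-\gamma}$, there is no red point. Conditioned on there being one, a uniformly chosen red point belongs to $(j,t)$ with probability $x^j_{st}$. Serving $s$ from its order then has expected cost $V_s=\sum_{j,t}c^j_{st}x^j_{st}$.

When there is no red point, we use \eqref{fallback}, treating $k(s)=0$ and $k(s)\ge1$ separately. The expected cost of serving $s$ is thus at most
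\[
V_s+(A+1)v_s\Big(e^{-\gamma}+\sum_{k\ge1}G^ke^{-\gamma k}\Big)\le V_s+(A+1)(2G+1)e^{-\gamma}v_s .
\]
The result follows by summing over the demands and adding the expected transaction cost, which is at most $(\gamma+3.9)F(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta$ be the shortest-path distance in the complete bipartite graph on $I\cup J$ with lengths $P_{ij}$. For metric prices, $\delta(i,j)=P_{ij}$, so \eqref{growth} holds with $A=3$ and $G=36$. Lemma~\ref{lem:round} gives expected cost at most $(1+292e^{-\gamma})Z$. It remains to note that $(1+292e^{-\gamma})(\gamma+3.9)\le\gamma+4$ for $\gamma\ge34$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
We build a pseudometric by a bipartite version of the argument of \citet{Fri37}. Let $\beta=7/5$. Give edge $ij$ the length $\ell_{ij}=\beta^{\lceil\log_\rho P_{ij}\rceil}$, or length zero if $P_{ij}=0$, and let $\delta$ be the shortest-path distance. As the prices are $\rho$-metric, $\ell_{ij}$ is at most $\beta$ times the longest edge of any three-edge walk from $i$ to $j$. Hence it is at most $\beta^2<2$ times the longest edge of any five-edge walk.

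We claim that $\ell_{ij}\le2S$ for every path $e_1,\dots,e_m$ of length $S$ from $i$ to $j$. Here $m$ is odd, and the claim is clear for $m\le3$. For $m\ge5$, call a subpath \emph{short} if it is a single edge or has length at most $S/2$. Let $a$ be the largest even index with $2\le a\le m-3$ such that $e_1,\dots,e_{a-1}$ is short. Either $a=m-3$, or $e_1,\dots,e_{a+1}$ has length greater than $S/2$. In both cases, $e_{a+3},\dots,e_m$ is short as well. Each of these two short subpaths leads from an item to a supplier and can, by induction, be replaced by one edge of length at most $S$. This leaves a five-edge walk with no edge longer than $S$, which proves the claim.

Therefore, $\delta(i,j)\le\ell_{ij}\le2\delta(i,j)$. Suppose that $\delta(i,j)\le3\cdot36^k\delta(i,j_0)$ and $P_{ij}>0$. Then $0<\ell_{ij}\le6\cdot36^k\ell_{ij_0}$. Since $6<\beta^6$ and $36<\beta^{11}$,
\[
\lceil\log_\rho P_{ij}\rceil\le\lceil\log_\rho P_{ij_0}\rceil+5+11k,
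\]
and so $P_{ij}\le\rho^{6+11k}P_{ij_0}$. Thus \eqref{growth} holds with $A=\rho^6$ and $G=\rho^{11}$, and $(A+1)(2G+1)\le6\rho^{17}$. With $\gamma=\lceil34+17\ln\rho\rceil$, Lemma~\ref{lem:round} gives expected cost at most
\[
(1+6e^{-34})(38.9+17\ln\rho)\zlp\le(39+18\ln\rho)\zlp.\qedhere
\]
\end{proof}

\section{Item setups and multiple echelons}\label{sec:ext}

In this section, we apply Theorem~\ref{thm:cover} to two richer models. Both proofs begin with the filtering step of \citet{LV92}. We take $\gamma=34$, for which the tail bound gives $\E\,36^{k(s)}<1.01$.

\subsection{Joint replenishment with supplier selection}

Suppose that a setup cost $K_i\ge0$ is also charged for each order that includes item $i$. The formulation gains variables $z^{ij}_t\ge0$, the constraints $x^j_{st}\le z^{i_sj}_t\le y^j_t$, and the objective term $\sum_{i,j,t}K_iz^{ij}_t$. With one supplier, this is the joint replenishment problem.

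\begin{theorem}
For metric prices, unimodal timing costs, and time-independent transaction and item setup costs, there is a randomized algorithm whose expected cost is at most 304 times the value of the linear relaxation.
\end{theorem}

\begin{proof}
Let $(x,y,z)$ be optimal for the relaxation, and let $V_s=\sum_{j,t}c^j_{st}x^j_{st}$. By Markov's inequality, the orders with $c^j_{st}\le2V_s$ serve at least half of demand $s$. Turn $s$ into the smallest request that accepts these orders. Then $d_sr_s\le2V_s$, $h_s\le2V_s$ on $W_s$, and $z^{i_s}(B(s))\ge1/2$.

Fix an item $i$. We replace its requests by a smaller number of new ones, so that each can pay for a setup. Spread $z^{ij}_t$ uniformly over $(t-1,t]$, and maintain a partition of $(0,NT]$ into half-open intervals, called \emph{slabs}, starting with a single slab. Add the suppliers one at a time by nondecreasing $P_{ij}$. The \emph{mass} of a slab is its $z^i$-mass from the suppliers added so far. After adding $j$, and as long as some slab has mass at least $1/4$, cut that slab into two slabs of equal mass. For each of the two, record a request with item $i$ and radius $P_{ij}$ whose window consists of the periods that meet the slab.

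Every slab created by a cut has mass at least $1/8$. Hence $8y$ covers the recorded requests. For the same reason, there are at most $8\sum_{j,t}z^{ij}_t$ cuts, and so at most $16\sum_{j,t}z^{ij}_t$ recorded requests for item $i$.

Let $s$ be a demand for item $i$, and consider the partition once all suppliers with $P_{ij}\le r_s$ have been processed. Each slab has mass below $1/4$, while $W_s$ has mass at least $1/2$. Thus $W_s$ meets at least three slabs and contains one of them. The request $u(s)$ recorded for that slab has radius at most $r_s$, and its window lies in $W_s$.

Apply Theorem~\ref{thm:cover} to the recorded requests of all items, with the cover $8y$. For each recorded request $u$, set up its item in one placed order of $B(3\cdot36^{k(u)}u)$. Serve $s$ from the order chosen for $u(s)$, at an expected cost of at most $(3\cdot1.01+1)2V_s\le9V_s$. The expected total is at most $304F(y)+16\sum_{i,j,t}K_iz^{ij}_t+9V(x)$.
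\end{proof}

\subsection{Multi-echelon supply chains}

\citet{CMS20} suggest studying the problem in a multi-echelon supply chain. Let $J$ be partitioned into echelons $J_1,\dots,J_L$, where $J_L$ is the furthest upstream, and let $\delta$ be a pseudometric on $I\cup J$. A demand $s$ for item $i$ that is due in period $k$ is served by a \emph{route}. A route consists of placed orders $(j_l,t_l)\in J_l\times T$, for $l=1,\dots,L$, with $t_L\le\dots\le t_1\le k$. Its cost is
\[
d_s\Big(\delta(i,j_1)+\sum_{l<L}\delta(j_l,j_{l+1})+\sum_{l\le L}H^l_i(k-t_l)\Big),
\]
where the $H^l_i$ are echelon holding rates. In the \emph{multicommodity relaxation}, each demand has a probability distribution over routes that uses each order $(j,t)$ with probability at most $y^j_t$. This is a flow formulation of polynomial size.

\begin{theorem}
For $L$ echelons with metric transportation costs, nonnegative echelon holding rates and time-independent transaction costs, there is a randomized algorithm whose expected cost is at most $76L$ times the value of the multicommodity relaxation.
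\end{theorem}

\begin{proof}
Take an optimal solution of the relaxation, and let $V_s$ be the expected route cost of demand $s$. Condition its distribution on the cost being at most $2V_s$. Each order $(j,t)$ is now used with probability at most $2y^j_t$. Let $r_s$ be the largest distance from $i_s$ to a facility on a remaining route. By the triangle inequality, $d_sr_s\le2V_s$.

For $p\in[0,1]$, let $q_l(p)$ be the least $t$ in the support of $t_l$ with $\Pr[t_l\le t]\ge p$. Since $t_{l+1}\le t_l$, we have $q_{l+1}\le q_l$. Define
\[
W_{sl}=\big[\,q_l(1-l/L),\ q_l(1-(l-1)/L)\,\big].
\]
Then $\Pr[t_l\in W_{sl}]\ge1/L$, and $W_{s,l+1}$ ends no later than $W_{sl}$ begins. The restriction of $2Ly$ to $J_l$ therefore covers the requests $(i_s,r_s,W_{sl})$. Applying Theorem~\ref{thm:cover} to each echelon separately costs at most $76LF(y)$ in expectation.

The $L$ orders found for $s$ form a route, because their windows occur in the required sequence. The endpoints of $W_{sl}$ lie in the support of $t_l$, so each of the $L$ holding terms costs at most $2V_s$. The transportation cost is at most $2d_s\sum_l\delta(i_s,j_l)$, whose expectation is at most $2L\cdot3.03\cdot2V_s\le13LV_s$. The expected total is thus at most $76LF(y)+15L\sum_sV_s$.
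\end{proof}

\section{Lower bounds on the integrality gap}\label{sec:lower}

In this section, we show that neither the assumption on the prices nor the one on the transaction costs can be dropped from Theorem~\ref{thm:main}. The first example is a standard set cover instance. Together with Theorem~\ref{thm:rho}, it shows that the worst-case gap for $\rho$-metric prices is $\Theta(\log\rho)$.

\begin{proposition}
For every $\rho\ge2$, there is a single-period instance with $\rho$-metric prices whose integrality gap is at least $\lfloor\log_2\rho\rfloor/3$.
\end{proposition}

\begin{proof}
Let $m=\lfloor\log_2\rho\rfloor$, and index both items and suppliers by the $n=2^m-1$ nonzero vectors of $\mathbb F_2^m$. Set $P_{ij}=1$ if $\langle i,j\rangle=1$, and $P_{ij}=2^m$ otherwise. All transaction costs are 1 and all demands are $1/n$. Each item has $2^{m-1}$ suppliers of price 1, so $y\equiv2^{1-m}$ gives $\zlp<3$. A plan with $k<m$ suppliers leaves at least $2^{m-k}-1\ge m-k$ items orthogonal to all of them, and each such item costs more than 1. Hence $z_{FL}\ge m$.
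\end{proof}

The second example adapts the random construction that \citet{CPST09} and \citet{PT13} use for rectangles.

\begin{proposition}
If transaction costs $O_{jt}$ may depend on the period, the integrality gap is unbounded, even for metric prices and linear holding costs.
\end{proposition}

\begin{proof}
Fix an integer $p\ge1$, and let $\Lambda=8p4^p$ and $n=8p2^\Lambda$. Give each supplier $j\in\{1,\dots,n\}$ a string $\sigma_j\in\{0,1\}^\Lambda$. The \emph{class} of a prefix is the set of suppliers whose strings begin with it, ordered by index. A \emph{block} consists of $p$ consecutive members of a class. We first choose the strings so that every set $U$ of at most $n/4$ suppliers misses some block.

Fix $U$, and draw the strings uniformly at random, one position at a time. Before each position is drawn, the prefixes drawn so far define at most $2^\Lambda$ classes. Divide each into groups of $2p$ consecutive members, discarding the remainder. At least
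\[
\frac n{2p}-2^\Lambda-\frac n{4p}=\frac n{8p}
\]
groups have $p$ or more members outside $U$. In each such group, independently and with probability $4^{-p}$, the new bit equals 1 exactly for the members in $U$. If this happens, the members with bit 0 contain a block that misses $U$. Thus $U$ meets every block with probability at most $\exp(-4^{-p}\Lambda n/(8p))=e^{-n}$. As there are at most $2^n$ sets $U$, suitable strings exist.

Create one item for each prefix and each block of its class, and let $m$ be the number of items. Put $\xi=1/(2m)$, $M=2mn+1$, $NT=M^n$ and $t_j=M^n+1-M^j$. Let $O_{jt}=1$ if $t=t_j$, and $O_{jt}=n$ otherwise. Consider an item $i$ whose prefix $\sigma$ has length $l$ and whose block has first member $a$ and last member $b$. It has a single demand of size $\xi M^l$, due in period $t_a$, and holding rate $M^{-l-b}$. Its price from supplier $j$ is $M^{-l'}$, where $l'$ is the length of the longest common prefix of $\sigma$ and $\sigma_j$. These prices satisfy $P_{ij}\le\max\{P_{ij'},P_{i'j'},P_{i'j}\}$, so they are metric.

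Order $(j,t_j)$ is too late for this demand if $j<a$. Otherwise, it serves the demand at cost
\[
\xi M^{l-l'}+\xi M^{-b}(M^j-M^a).
\]
This is at most $2\xi$ if $j$ belongs to the block. If it does not, then $l'<l$ or $j>b$, and the cost is at least $(M-1)\xi=n$.

Setting $y^j_{t_j}=1/p$ gives $\zlp\le n/p+1\le2n/p$. A plan of cost at most $n/4$ could place only orders $(j,t_j)$, for a set of at most $n/4$ suppliers that meets every block. No such set exists, so the gap is at least $p/8$.
\end{proof}

\section{Final conclusions}\label{sec:concl}

We have determined, up to a constant factor, the worst-case integrality gap of the facility location formulation of the MIILSPSS as a function of how far the prices are from being metric. With time-independent transaction costs, the gap is at most 38 for metric prices and is $\Theta(\log\rho)$ in the worst case for $\rho$-metric prices with $\rho\ge2$, regardless of the horizon. The upper bounds are achieved by repeatedly sampling orders and solving a covering linear program for the demands that remain.

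The constant 38 is far above the gaps observed in experiments, and we do not expect it to be tight. It would be interesting to know whether the worst metric gap with many periods exceeds that with one period. Other directions are a deterministic algorithm, hard supplier capacities, and a guarantee that does not depend on the number of echelons.

\end{document}
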